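# Linear convergence of an augmented Lagrangian method for matrix inequalities under saddle point conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method with smooth spectral penalties for nonlinear semidefinite programs. For the hyperbolic penalty, Noll proved local linear convergence with a penalty parameter bounded away from 0. He assumed strict complementarity, second-order sufficiency and a linear independence constraint qualification. We replace the last two hypotheses by a local saddle point condition, which is also necessary for our conclusion. The result holds for $C^{1,1}$ data and for a class of penalties that includes the logarithmic, quadratic-logarithmic and exponential ones. Subproblems are solved globally on a small ball, and a complementarity term is added to the progress test. The multipliers converge R-linearly, and an anisotropic measure of their error decreases Q-linearly.

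For the hyperbolic penalty we also treat lower semicontinuous objectives and continuous constraints on a compact set. There, stable linear convergence for all small fixed penalty parameters is equivalent to exactness of the multipliers together with quadratic growth of the dual gap in the Bures–Wasserstein distance.

*Keywords:* Matrix inequality; Nonlinear semidefinite programming; Augmented Lagrangian; Spectral penalty; Saddle point; Bures–Wasserstein distance

## 1. Introduction

This paper concerns the program

$$\begin{aligned}&\text{minimize}\quad f(x),\ x\in X\\ &\text{subject to}\quad G(x)\preceq 0,\end{aligned}\tag{1}$$

where $G$ takes values in the space $\mathbb S^m$ of symmetric matrices and $X\subset\mathbb R^n$ is compact. In the local theory, $X$ is a small closed ball around a local minimizer $\bar x$. We denote the optimal value by $f^*$ and the solution set by $X^*$.

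The method we study descends from the modified barrier method of Polyak [2] and the penalty/barrier multiplier method of Ben-Tal and Zibulevsky [3]. It underlies the code PENNON [4]. It is generated by a function $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$, of which we require the following.

- $(\phi_1)$ The domain of $\phi$ is an open interval containing $(-\infty,0]$, on which $\phi$ is increasing, strictly convex and $C^2$.
- $(\phi_2)$ $\phi(0)=0$, $\phi'(0)=1$ and $b:=\phi''(0)>0$.
- $(\phi_3)$ $t\phi'(t)$ is bounded as $t\to-\infty$.

These are the axioms of Noll [1], with $\phi''(0)>0$ added and his decay condition on $\phi''$ omitted. They hold for the hyperbolic function $(1-t)^{-1}-1$, for $-\log(1-t)$, for $e^t-1$, and for the quadratic-logarithmic function of [3].

Put $\phi_p(t)=p\,\phi(t/p)$, and let $\Phi_p$ be the matrix function that applies $\phi_p$ to the eigenvalues. The augmented Lagrangian is

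$$F(x,U,p)=f(x)+U\bullet\Phi_p(G(x)),\tag{2}$$

with value $+\infty$ if an eigenvalue of $G(x)/p$ lies outside $\operatorname{dom}\phi$.

**Augmented Lagrangian algorithm.** Fix $\gamma,\tau\in(0,1)$.

1. Choose $U_1\in\mathbb S^m$ and $p_1>0$, and set $k=1$.
2. Let $x_{k+1}$ be any global solution of the *tangent program* $\min_{x\in X}F(x,U_k,p_k)$.
3. Set $U_{k+1}=\Phi_{p_k}'(G(x_{k+1}))U_k$.
4. Set $p_{k+1}=p_k$ if $k=1$ or $\sigma(x_{k+1},U_k,p_k)\le\tau\,\sigma(x_k,U_{k-1},p_{k-1})$. Otherwise set $p_{k+1}=\gamma p_k$.
5. Increase $k$ and return to step 2.

With $U^+=\Phi_p'(G(x^+))U$, the progress measure of [1] is $\sigma_0=\|U^+-U\|$. Unless stated otherwise we use

$$\sigma(x^+,U,p)=\|U^+-U\|+\|G(x^+)\,U\,G(x^+)\|^{1/2}.\tag{3}$$

The main theorem of [1] gives local linear convergence with $p_k$ eventually constant. It is proved for the hyperbolic $\phi$ and $C^2$ data, under strict complementarity, the no-gap second-order sufficient condition and a generalized linear independence constraint qualification (LICQ). Stingl [5] and Zhang, Li and Wu [6] treat further penalty functions, again under second-order sufficiency and nondegeneracy.

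We prove two results.

**Theorem 1** covers every $\phi$ above and $C^{1,1}$ data. It keeps strict complementarity and replaces the other two hypotheses by one condition: $\bar x$ minimizes $F(\cdot,V,p_0)$ locally, for some $p_0$ and uniformly for the Lagrange multipliers $V$ near the reference multiplier. No constraint qualification or error bound is assumed, and neither the minimizer nor the multiplier need be isolated. The condition is also necessary for the conclusion, and Noll's theorem is a special case.

**Theorem 2** concerns the hyperbolic $\phi$ and assumes neither differentiability nor any of Noll's three hypotheses. It characterizes stable linear convergence with a small fixed penalty parameter.

Two difficulties appear without second-order sufficiency. The tangent program may have several solutions arbitrarily near $\bar x$, so there is no implicit function to differentiate. In addition, one sweep may turn a multiplier error of norm $t$ into one of order $t^{2/3}$, so contraction in norm is false. Both occur in Example 1. We therefore compare function values, and we measure the inactive block of the multiplier by a square root. This is the reason for the second term in (3).

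More is known about the classical quadratic augmented Lagrangian. Sun, Sun and Zhang [7] and Kanzow and Steck [8] dispense with strict complementarity, and Wang and Ding [9] allow nonunique multipliers. These results, like [10], assume second-order sufficiency. Rockafellar [11] works with local convexity of the augmented Lagrangian, which also fails in Example 1. For convex programs, the route from strict complementarity through quadratic growth to linear rates is well established [12–14]. Saddle point conditions for nonconvex augmented Lagrangians go back to Rockafellar [15], and Dolgopolik [16] shows that dual attainment is necessary for bounded multipliers and penalties. We know of no earlier linear convergence theorem for the spectral penalty method on nonconvex programs that avoids second-order sufficiency.

Sections 2–5 contain the background, and section 6 states the theorems. Theorem 1 is proved in sections 7–9 and Theorem 2 in sections 10 and 11. Section 12 gives examples.

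*Notation.* We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, or $A\bullet B$ for symmetric matrices. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The positive semidefinite cone is $\mathbb S^m_+$, and the Lagrangian is $L(x,U)=f(x)+U\bullet G(x)$.

## 2. First-order optimality condition

Let $f$ and $G$ be differentiable at a feasible point $\bar x$, and put $\bar G=G(\bar x)$. The set of Lagrange multipliers is

$$\Lambda=\{V\succeq0:\ L_x(\bar x,V)=0,\ \bar GV=0\}.$$

Choose coordinates in which $\bar G=\operatorname{diag}(\bar G_{11},0)$, with $\bar G_{11}\prec0$ of size $s$, and partition all matrices accordingly. Empty blocks are allowed. We identify a $(2,2)$ block with the matrix obtained by padding it with zeros, and put $\Pi=\operatorname{diag}(0,I_{m-s})$. Every $V\in\Lambda$ satisfies $V=\Pi V\Pi$.

For $\bar U\in\Lambda$, the hypotheses of [1] are as follows.

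- $(H_1)$ *Strict complementarity:* $\bar U_{22}\succ0$.
- $(H_2)$ *Second-order sufficiency:* the data are $C^2$ and
$$h^\top L_{xx}(\bar x,\bar U)h-2\,\bar U_{22}\bullet H_{12}^\top\bar G_{11}^{-1}H_{12}>0$$
for every $h\ne0$ such that $H=G'(\bar x)h$ has $H_{22}=0$.
- $(H_3)$ *LICQ:* the subspace $\mathcal Y=\{[G'(\bar x)h]_{22}:h\in\mathbb R^n\}$ equals $\mathbb S^{m-s}$.

We have $\Lambda=(\bar U+\mathcal Y^\perp)\cap\mathbb S^m_+$, with the orthogonal complement taken in $\mathbb S^{m-s}$. Under $(H_1)$, the set $\Lambda$ therefore coincides near $\bar U$ with the affine space $\bar U+\mathcal Y^\perp$. Under $(H_3)$ it is a singleton.

We use two error measures for $U\in\mathbb S^m$:

$$e(U)=\operatorname{dist}(U,\Lambda),\qquad r(U)=e(U)+\|U_{11}\|^{1/2}.\tag{4}$$

Since $\|U_{11}\|\le e(U)$, both vanish exactly on $\Lambda$.

## 3. Spectral penalty functions

Strict convexity and $(\phi_2)$ give

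$$g<\phi_{p'}(g)<\phi_p(g)\qquad(0<p<p',\ g\ne0,\ g/p\in\operatorname{dom}\phi).\tag{5}$$

Define functions $j_p$ and $k_p$, jointly continuous in $(g,p)$, by

$$\phi_p(g)=g\,j_p(g)=g+g^2k_p(g),\qquad j_p(0)=1,\quad k_p(0)=\frac b{2p}.$$

They act on symmetric matrices through the eigenvalues. In particular,

$$F(x,V,p)=L(x,V)+V\bullet G(x)\,k_p(G(x))\,G(x).\tag{6}$$

By $(\phi_3)$ we have $0\le\phi'(t)\le C/(1+|t|)$ for $t\le0$. Hence, for $g$ in a compact interval $J\subset(-\infty,0)$ and $p\le1/3$,

$$0\le\phi_p'(g)\le Cp,\qquad |\phi_p(g)|+|j_p(g)|\le Cp\log(1/p),\qquad 0\le k_p(g)\le C,\tag{7}$$

where $C$ depends only on $\phi$ and $J$.

We use the following standard facts [21, section 2.3]. The map $\Phi_p$ is $C^2$ on its domain. In an orthonormal eigenbasis of $T$, with eigenvalues $g_i$, the operator $\Phi_p'(T)$ multiplies the $(i,j)$ entry by the divided difference of $\phi_p$ at $g_i,g_j$. This is the Daleckii–Krein formula.

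Thus $\Phi_p'(T)$ is self-adjoint, and for $G^0=\operatorname{diag}(G_{11},0)$,

$$\Phi_p'(G^0)H=\begin{bmatrix}\Phi_p'(G_{11})H_{11}&j_p(G_{11})H_{12}\\ H_{12}^\top j_p(G_{11})&H_{22}\end{bmatrix}.\tag{8}$$

Unless $\phi$ is matrix monotone, step 3 need not preserve semidefiniteness. Theorem 1 therefore allows indefinite $U_k$.

## 4. Saddle point condition

Given $p_0>0$, put $\psi_V(x)=F(x,V,p_0)-f(\bar x)$. For $V\in\Lambda$, the function $\psi_V$ and its gradient vanish at $\bar x$. Our substitute for $(H_2)$ and $(H_3)$ is the following condition.

- $(S)$ There is $p_0>0$ such that $\psi_V(x)\ge0$ for all $(x,V)\in\mathbb R^n\times\Lambda$ near $(\bar x,\bar U)$.

We say that $(S^+)$ holds if, on such a neighborhood, $\psi_V(x)\ge\alpha\|x-\bar x\|^2$ for some $\alpha>0$. For feasible $x$ we have $F(x,\bar U,p_0)\le f(x)$, so $(S)$ implies that $\bar x$ is a local minimizer.

**Proposition 1.** *Conditions $(H_1)$ and $(H_2)$ imply $(S^+)$. Condition $(S)$ holds whenever $L(\cdot,V)$ is convex for all $V\succeq0$.*

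*Proof.* Assume $(H_1)$ and $(H_2)$. By (6), with $H=G'(\bar x)h$,

$$h^\top F_{xx}(\bar x,\bar U,p)h=h^\top L_{xx}(\bar x,\bar U)h+\frac bp\,\bar U_{22}\bullet H_{22}^2+2\,\bar U_{22}\bullet H_{12}^\top k_p(\bar G_{11})H_{12}.$$

By (5) and (7), $k_p(g)$ increases to $-1/g$ as $p\downarrow0$, for every $g<0$. So for each unit vector $h$ the expression is nondecreasing as $p\downarrow0$. It is eventually positive, by $(H_1)$ if $H_{22}\neq0$ and by $(H_2)$ otherwise.

Compactness of the unit sphere gives $p_0$ with $F_{xx}(\bar x,\bar U,p)\succ0$ for all $p\le p_0$. Then $F_{xx}(x,V,p_0)$ is uniformly positive definite near $(\bar x,\bar U)$, and Taylor's formula gives $(S^+)$.

In the convex case, $F(x,V,p_0)\ge L(x,V)\ge L(\bar x,V)=f(\bar x)$ for all $V\in\Lambda$. ■

Example 1 satisfies $(S)$ although it is nonconvex and violates $(H_2)$.

## 5. Hyperbolic source function $\phi(t)=(1-t)^{-1}-1$

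For this function put $Z=(I-G(x)/p)^{-1}$. Then

$$\Phi_p(G(x))=p(Z-I),\qquad U^+=ZUZ.$$

If $U=RR^\top$, the update replaces the factor $R$ by $ZR$. This suggests using the Bures–Wasserstein distance [18]

$$d(U,V)=\min\{\|R-S\|:\ R,S\in\mathbb R^{m\times m},\ RR^\top=U,\ SS^\top=V\}.$$

Two square factors of the same matrix differ by an orthogonal matrix on the right, so either factor may be fixed in advance. The function $d$ is a metric on $\mathbb S^m_+$ and induces the usual topology.

For $m=1$ it is the Hellinger distance $|\sqrt u-\sqrt v|$. The link between such distances and multiplier methods is classical [17]. Factored matrix variables are familiar from Burer and Monteiro [19], and growth conditions in those variables are studied in [20].

For $U\succeq0$ define the *dual gap*

$$\delta_p(U)=f^*-\inf_{x\in X}F(x,U,p).$$

It is nonnegative and convex in $U$. We call $V\succeq0$ *exact at level $p$* if the minimum of $F(\cdot,V,p)$ on $X$ equals $f^*$ and is attained precisely on $X^*$.

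**Definition.** Let $\mathcal M\subset\mathbb S^m_+$ be closed and let $\bar U\in\mathcal M$. The method with fixed parameter $p_k\equiv p$ is *linearly stable* at $(\bar U,\mathcal M)$ if there are $q<1$ and $K>0$ with the following property. For every $U_1\succeq0$ near $\bar U$ the tangent programs are solvable, and every choice of solutions satisfies

$$d(U_{k+1},\mathcal M)\le q\,d(U_k,\mathcal M),\qquad d(U_{k+1},U_k)\le K\,d(U_k,\mathcal M),\qquad \operatorname{dist}(x_k,X^*)\to0.\tag{9}$$

In that case $U_k$ converges R-linearly to a point of $\mathcal M$.

## 6. Main theorems

**Theorem 1.** *Let $\phi$ satisfy $(\phi_1)$–$(\phi_3)$, let $f$ and $G$ be $C^{1,1}$ near the feasible point $\bar x$, and let $\bar U\in\Lambda$ satisfy $(H_1)$.*

*Assume $(S)$ and fix $q\in(0,1)$. Then there are $\bar\rho,\bar p,K>0$ with the following property. For every closed ball $X$ with center $\bar x$ and radius $0<\rho\le\bar\rho$, and every $\underline p\in(0,\bar p)$, there is a neighborhood $N$ of $\bar U$ in $\mathbb S^m$ such that, whenever $U_1\in N$ and $p_1\in[\underline p,\bar p]$:*

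1. *All tangent programs are solvable. For every choice of solutions, $U_k$ stays in $N$ and the statements below hold.*
2. *We have $r(U_{k+1})\le q\,r(U_k)$ and*
$$\|U_{k+1}-U_k\|+|f(x_{k+1})-f(\bar x)|+\max\{\lambda_{\max}(G(x_{k+1})),0\}+\|G(x_{k+1})\bar U\|\le K\,r(U_k).\tag{10}$$
*The sequence $U_k$ converges R-linearly to some $U_\infty\in\Lambda$. Moreover $\operatorname{dist}(x_k,X^*)\to0$, R-linearly if $f$ and $G$ are analytic near $\bar x$.*
3. *The penalty parameter is never reduced.*
4. *If $(S^+)$ holds, all this remains true with $\sigma_0$ in place of $\sigma$. In that case $\|U_k-U_\infty\|\to0$ Q-linearly and $x_k\to\bar x$ R-linearly.*

*Conversely, if statements 1 and 2 hold for some ball $X$, some $p_1$ and all $U_1$ near $\bar U$, then $(S)$ holds.*

*Remark.* If $\bar x$ is a strict local minimizer and $\rho$ is small, then $x_k\to\bar x$. The iterates are then eventually unconstrained local minimizers of $F$.

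*Remark.* Noll's theorem follows from Proposition 1 and statement 4, with $\underline p=\gamma\bar p$. His uniqueness assertion follows as well. By the proof of Proposition 1, $F(\cdot,U,p)$ is strictly convex on a fixed neighborhood of $\bar x$ for $U$ near $\bar U$ and $p\in[\underline p,\bar p]$. For small $N$, the point $x_{k+1}$ is its only critical point there.

**Corollary 1.** *Let $\phi,f,G,\bar U$ be as in the first sentence of Theorem 1, and suppose $\Lambda=\{\bar U\}$. Either $(S)$ holds and Theorem 1 applies, or no run on any ball around $\bar x$ converges to $(\bar x,\bar U)$ with $\inf_kp_k>0$.*

**Theorem 2.** *Let $\phi$ be the hyperbolic function. Let $X$ be compact, $f:X\to\mathbb R$ lower semicontinuous, $G:X\to\mathbb S^m$ continuous, and (1) feasible. Let $\mathcal M\subset\mathbb S^m_+$ be closed and let $\bar U\in\mathcal M$. The following are equivalent.*

*(i) There are $0<\hat p<p_0$ and $\kappa>0$ such that every $V\in\mathcal M$ near $\bar U$ is exact at level $p_0$, and*

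$$\delta_{\hat p}(U)\ge\kappa\,d(U,\mathcal M)^2\quad\text{for all }U\succeq0\text{ near }\bar U.\tag{11}$$

*(ii) The method is linearly stable at $(\bar U,\mathcal M)$ for every sufficiently small $p>0$, with $K=2$ and with $q$ independent of $p$.*

*(iii) The method is linearly stable at $(\bar U,\mathcal M)$ for two different values of $p$.*

The neighborhood of admissible $U_1$ in (ii) may depend on $p$. The next statement explains why strict complementarity was kept in Theorem 1.

**Corollary 2.** *If the conditions of Theorem 2 hold and $X^*=\{\bar x\}$, then there are $V\in\mathcal M$ arbitrarily near $\bar U$ with $V-G(\bar x)\succ0$. In particular, $(H_1)$ is necessary when $\mathcal M=\{\bar U\}$.*

## 7. Preparations

Throughout sections 7–9 we assume the hypotheses of Theorem 1, including $(S)$.

Choose $\mu>0$ with $\bar G_{11}\preceq-2\mu I$, and choose $t_0>0$ in $\operatorname{dom}\phi$. Put $M=\|\bar G\|+\mu$ and $J=[-M,-\mu]$. Fix a closed ball $X_0$ around $\bar x$ on which the data have the assumed regularity, the inequality in $(S)$ holds (that in $(S^+)$, when assumed), and

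$$\|G(x)-\bar G\|\le\min\{\mu,\ t_0p_0/2\}.$$

For $x\in X_0$, the eigenvalues of $G(x)_{11}$ and the $s$ smallest eigenvalues of $G(x)$ lie in $J$.

Let $X\subset X_0$ have radius $\rho$, let $\bar p\le\min\{p_0/2,1/3\}$, and let $p\in[\underline p,\bar p]$. Put

$$\varepsilon=p\log(1/p)\ge p,\qquad \theta=\sqrt p\,\log(1/p)+\sqrt\rho .$$

We take $\bar\rho$ and $\bar p$ so small that $\theta\le1$.

Two kinds of error terms occur.

- The positive constants $c,C$, and those in $\mathcal O(\cdot)$, do not depend on $\rho,\underline p,\bar p,p$ or $U$.
- A term $o(1)$ tends to 0 as $U\to\bar U$, uniformly in $p\in[\underline p,\bar p]$ and in the points $x$ under consideration.

The neighborhood of $\bar U$ is chosen last. Each $o(1)$ can therefore be made smaller than any prescribed multiple of $\underline p^{\,2}$.

**Lemma 1.** *For $U$ near $\bar U$ the tangent program is solvable, and its solutions satisfy $G(x^+)\Pi=o(1)$.*

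*Proof.* Let $x\in X$ satisfy $F(x,U,p)\le F(\bar x,U,p)$. The right side is $f(\bar x)+o(1)$. Since $\Phi_{p_0}(G(x))$ is bounded on $X_0$, condition $(S)$ gives $F(x,U,p_0)\ge f(\bar x)-o(1)$. With orthonormal eigenpairs $(g_i,\xi_i)$ of $G(x)$, we obtain

$$\sum_i(\xi_i^\top U\xi_i)\,(\phi_p-\phi_{p_0})(g_i)\le o(1).$$

If $g_i\le0$, the second factor lies in $[0,M]$, so we may replace $U$ by $\bar U$ at a cost of $o(1)$.

If $g_i>0$, then $\xi_i^\top\bar G\xi_i>-\mu$, and hence $\|\Pi\xi_i\|^2\ge1/2$. By $(H_1)$ we then have $\xi_i^\top U\xi_i\ge\frac12\xi_i^\top\bar U\xi_i$ for $U$ near $\bar U$.

Using $(H_1)$ and (5), we conclude that

$$\sum_i\|\Pi\xi_i\|^2\,(\phi_{p_0/2}-\phi_{p_0})(g_i)\le o(1).$$

The function $\phi_{p_0/2}-\phi_{p_0}$ is continuous on $[-M,t_0p_0/2]$ and positive away from 0. Therefore $\|G(x)\Pi\|^2=\sum_ig_i^2\|\Pi\xi_i\|^2=o(1)$.

Since $G(x)_{11}\preceq0$, we also get $\lambda_{\max}(G(x))\le o(1)$. The sublevel set under consideration thus lies in the compact set $\{x\in X:G(x)\preceq t_0pI\}$, on which $F(\cdot,U,p)$ is continuous. So the minimum is attained. ■

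We next attach a Lagrange multiplier to $U$. By $(H_1)$, the operator

$$\mathcal TY=\frac b2(\bar U_{22}Y+Y\bar U_{22})$$

is positive definite on $\mathbb S^{m-s}$. Write $|Y|^2=Y\bullet\mathcal TY$.

Since $\mathbb S^{m-s}=\mathcal Y^\perp\oplus\mathcal T\mathcal Y$, there is a unique decomposition

$$U_{22}=V+\mathcal TY,\qquad V\in\bar U+\mathcal Y^\perp,\quad Y\in\mathcal Y.$$

For $U$ near $\bar U$ we have $V\in\Lambda$ and $V=\bar U+o(1)$. The matrices $\Delta=U-V$ and $Y$ are affine functions of $U$ that vanish on $\Lambda$. Writing $e=e(U)$ and $r=r(U)$, we get

$$\|\Delta\|+\|Y\|\le Ce,\qquad \Delta_{22}=\mathcal TY,\qquad\Delta_{11}=U_{11}.\tag{12}$$

## 8. Lemmas on a single sweep

For $x\in X$ and $G=G(x)$ we write

$$G^0=\operatorname{diag}(G_{11},0),\qquad A=G_{22}/p,\qquad B=G_{12},\qquad \nu=\|G\Pi\|.$$

Thus $\nu^2=p^2\|A\|^2+\|B\|^2$ and $\|G-G^0\|\le\sqrt2\,\nu$. Lemma 1 does not say that $x^+$ tends to $\bar x$. For this reason we expand around $G^0$ instead of $\bar G$.

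**Lemma 2.** *For points $x\in X$ with $\nu=o(1)$,*

$$F(x,U,p)-F(\bar x,U,p)=L(x,V)-f(\bar x)+\frac p2\big(|A+Y|^2-|Y|^2\big)+\bar U_{22}\bullet B^\top k_p(G_{11})B+\mathcal R,\tag{13}$$

*where $\mathcal R=\mathcal O\big(\varepsilon e\|B\|+p\|U_{11}\|\,\|x-\bar x\|\big)+o(\nu^2+e^2)$. Moreover,*

$$\psi_V(x)=L(x,V)-f(\bar x)+\frac{p^2}{2p_0}|A|^2+\bar U_{22}\bullet B^\top k_{p_0}(G_{11})B+o(\nu^2).\tag{14}$$

*Proof.* We have $V=\Pi V\Pi=\bar U+o(1)$. By uniform continuity, $k_p(G)=k_p(G^0)+o(1)$. So (6) gives

$$F(x,V,p)=L(x,V)+\frac p2|A|^2+\bar U_{22}\bullet B^\top k_p(G_{11})B+o(\nu^2).$$

The same computation at level $p_0$ gives (14).

Next, $\Phi_p(G)=\Phi_p(G^0)+\Phi_p'(G^0)(G-G^0)+o(\nu)$. By (7), (8) and (12),

$$\Delta\bullet\Phi_p(G)=U_{11}\bullet\Phi_p(G_{11})+p\,A\bullet\mathcal TY+\mathcal O(\varepsilon e\|B\|)+o(e\nu).$$

All matrices on the segment from $\bar G_{11}$ to $G_{11}$ have spectrum in $J$. The Daleckii–Krein formula and (7) therefore give

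$$\|\Phi_p(G_{11})-\Phi_p(\bar G_{11})\|\le Cp\|x-\bar x\|.$$

Now add the expressions for $F(x,V,p)$ and $\Delta\bullet\Phi_p(G)$, and subtract $F(\bar x,U,p)=f(\bar x)+U_{11}\bullet\Phi_p(\bar G_{11})$. This proves (13). ■

From now on, $x^+$ is any solution of the tangent program, and $G,A,B,\nu$ refer to $x^+$. Define $\zeta\ge0$ by

$$\zeta^2=\varepsilon^2e^2+p\,\|U_{11}\|\,\|x^+-\bar x\|.$$

Since $\|x^+-\bar x\|\le\rho$, we have

$$\zeta\le\sqrt p\,\theta\,r.\tag{15}$$

**Lemma 3.** *If $\bar p$ is small and $U$ is near $\bar U$, then*

$$\psi_V(x^+)+p\|A+Y\|^2+\|B\|^2\le C\zeta^2,\qquad \nu\le C\zeta.\tag{16}$$

*Proof.* 1) Since $Y\in\mathcal Y$, there is $h$ with $[G'(\bar x)h]_{22}=Y$ and $\|h\|\le Ce$. The point $x'=\bar x-ph$ lies in $X$ for $U$ near $\bar U$. The data are $C^{1,1}$ and $L_x(\bar x,V)=0$, so

$$L(x',V)-f(\bar x)=\mathcal O(p^2e^2),\qquad G(x')_{22}/p=-Y+\mathcal O(pe^2),\qquad G(x')_{12}=\mathcal O(pe).$$

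Formula (13) at $x'$ yields

$$F(x',U,p)-F(\bar x,U,p)\le-\frac p2|Y|^2+C\varepsilon^2e^2.$$

The same upper bound holds at the minimizer $x^+$.

2) By Lemma 1, both (13) and (14) apply at $x^+$. Use (14) to eliminate $L(x^+,V)-f(\bar x)$ from (13). By (5), we have $k_p-k_{p_0}\ge k_{p_0/2}-k_{p_0}\ge c$ on $J$. Comparing with part 1), the terms $-\frac p2|Y|^2$ cancel, and we obtain

$$\psi_V(x^+)+cp\|A+Y\|^2+c\|B\|^2\le C\big(p^2\|A\|^2+\varepsilon e\|B\|+\zeta^2\big)+o(\nu^2+e^2).$$

We have $p^2\|A\|^2\le2p^2\|A+Y\|^2+C\zeta^2$, and the first of these terms is absorbed on the left when $\bar p$ is small. By Young's inequality, the term $C\varepsilon e\|B\|$ is at most $\frac c2\|B\|^2+C'\zeta^2$. Since $\nu^2=p^2\|A\|^2+\|B\|^2$, the last term is absorbed in the same way for $U$ near $\bar U$.

As $\psi_V(x^+)\ge0$, this proves the first estimate. The second follows from $\nu\le p\|A+Y\|+Cpe+\|B\|$. ■

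**Lemma 4.** *Under the same conditions, $U^+=\Phi_p'(G)U$ satisfies*

$$\|U^+-V\|\le C\zeta/\sqrt p,\qquad \|U^+_{11}\|\le C\big(p\|U_{11}\|+\zeta^2\big).\tag{17}$$

*Consequently $\|U^+-V\|\le C\theta\,r(U)$ and $r(U^+)\le C\theta\,r(U)$.*

*Proof.* 1) The $C^2$ function $T\mapsto V\bullet\Phi_p(T)$ has gradient $\Phi_p'(T)V$. Since $G^0V=0$, its value at $G^0+H$ is $V\bullet H+V\bullet Hk_p(G^0+H)H$. Its second-order Taylor polynomial at $G^0$ is therefore $V\bullet H+V\bullet Hk_p(G^0)H$.

Taking gradients at $H=G-G^0$, and using uniform continuity of $\Phi_p''$ on compact sets, we get

$$\Phi_p'(G)V=V+k_p(G^0)GV+VGk_p(G^0)+o(\nu)=V+\mathcal TA+\mathcal O(\|B\|)+o(\nu).$$

By (7), (8) and (12),

$$\Phi_p'(G)\Delta=\Phi_p'(G^0)\Delta+o(e)=\mathcal TY+\mathcal O(\varepsilon e)+o(e).$$

Adding these two formulas and using (16) gives the first estimate in (17).

2) The $(1,1)$ block needs a bound of second order. Let $Q$ be the spectral projector of $G$ for its $s$ smallest eigenvalues, which lie in $J$. Put $P=I-Q$. The remaining eigenvalues are $o(1)$, because $G-G^0=o(1)$.

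Since $P$ and $\Pi$ have the same rank,

$$\|P(I-\Pi)\|=\|Q\Pi\|\le\|QG\Pi\|/\mu\le\nu/\mu .$$

From $U=V+\Delta$ and $V=\Pi V\Pi$ we deduce

$$\|QUQ\|\le\|U_{11}\|+C(\nu e+\nu^2),\qquad\|QUP\|\le C(e+\nu).$$

The Daleckii–Krein formula and (7) give

$$\|QU^+Q\|\le Cp\|QUQ\|,\qquad\|QU^+P\|\le C\varepsilon\|QUP\|,\qquad\|PU^+P\|\le C.$$

Insert $I=P+Q$ on both sides of $U^+$ in $(I-\Pi)U^+(I-\Pi)$. This yields

$$\|U^+_{11}\|\le\|QU^+Q\|+C\nu\|QU^+P\|+C\nu^2\le C\big(p\|U_{11}\|+\varepsilon e\nu+\nu^2\big).$$

The second estimate in (17) now follows from (16). The last assertions follow from (15), from $\sqrt p\le\theta\le1$, and from $e(U^+)\le\|U^+-V\|$. ■

## 9. Progress measure

**Lemma 5.** *If $\bar\rho$ and $\bar p$ are small and $U$ is near $\bar U$, then*

$$c\,r(U)\le\sigma(x^+,U,p)\le C\,r(U).$$

*Proof.* We have $e\le\|U-V\|\le Ce$. Lemma 4 therefore gives

$$e-C\theta r\le\|U^+-U\|\le Cr.$$

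Next, $GUG=GVG+G\Delta G$, and $\nu\le C\theta r$ by (15) and (16). Hence

$$\|GUG-G^0\Delta G^0\|\le C(\nu^2+\nu e)\le C\theta r^2.$$

The only nonzero block of $G^0\Delta G^0$ is $G_{11}U_{11}G_{11}$, whose norm lies between $\mu^2\|U_{11}\|$ and $M^2\|U_{11}\|$. Thus

$$\mu\|U_{11}\|^{1/2}-C\sqrt\theta\,r\le\|GUG\|^{1/2}\le Cr.$$

Add the two estimates and take $\theta$ small. ■

*Proof of Theorem 1.* 1) Choose $\bar\rho$ and $\bar p$ so small that Lemmas 3–5 apply and that Lemma 4 gives $r(U^+)\le q\,r(U)$.

We have $\lambda_{\max}(G)\le\sqrt2\,\nu$ and $\|G\bar U\|\le C\nu$. Since $\Phi_{p_0}(G)\Pi=j_{p_0}(G)G\Pi$, we also have

$$|f(x^+)-f(\bar x)|\le\psi_V(x^+)+|V\bullet\Phi_{p_0}(G)|\le C(\zeta^2+\nu).$$

Together with (15), (16) and Lemma 5, this proves (10) for one sweep.

The continuous function

$$U\mapsto\|U-\bar U\|+\frac K{1-q}\,r(U)$$

vanishes at $\bar U$ and does not increase during such a sweep. Let $N$ be an open sublevel set of this function, small enough that all preceding estimates hold on it. Then $N$ is invariant for every $p\in[\underline p,\bar p]$.

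2) Suppose $k\ge2$ and $p_1=\dots=p_k$. By Lemmas 4 and 5,

$$\sigma(x_{k+1},U_k,p_k)\le C\,r(U_k)\le C'\theta\,r(U_{k-1})\le C''\theta\,\sigma(x_k,U_{k-1},p_{k-1}).$$

We may require $C''\theta\le\tau$ when choosing $\bar\rho$ and $\bar p$. Then $p_{k+1}=p_k$. Induction proves statements 1 and 3 and the inequalities in statement 2.

3) The steps $\|U_{k+1}-U_k\|$ are bounded by a geometric sequence. So $U_k$ converges R-linearly, and its limit lies in $\Lambda$ because $r(U_k)\to0$.

By $(S)$ we have $f^*=f(\bar x)$. Hence the continuous function

$$\chi(x)=|f(x)-f(\bar x)|+\max\{\lambda_{\max}(G(x)),0\}$$

has zero set $X^*$ in $X$. By (10), $\chi(x_k)\to0$ R-linearly. Compactness gives $\operatorname{dist}(x_k,X^*)\to0$.

For analytic data, $\chi$ is continuous and subanalytic on the compact ball $X$. Łojasiewicz's inequality [22, section 6] then provides $a,C>0$ with $\operatorname{dist}(x,X^*)^a\le C\chi(x)$ on $X$. This gives the R-linear rate.

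4) Assume $(S^+)$. Then (16) gives

$$\alpha\|x^+-\bar x\|^2\le C\big(\varepsilon^2e^2+pe\,\|x^+-\bar x\|\big).$$

Hence $\|x^+-\bar x\|\le C\varepsilon e$ and $\zeta\le C\varepsilon e$. By (17),

$$e(U^+)\le\|U^+-V\|\le C\sqrt p\,\log(1/p)\,e(U).$$

For small $\bar p$ it follows that $e/2\le\sigma_0\le Ce$. The argument of part 2) then applies with $\sigma_0$ and $e$ in place of $\sigma$ and $r$.

Summing the steps gives $e(U_k)\le\|U_k-U_\infty\|\le Ce(U_k)$. So $\|U_k-U_\infty\|$ decreases Q-linearly for small $\bar p$. Finally, $\|x_{k+1}-\bar x\|\le C\varepsilon\,e(U_k)$. This proves statement 4.

5) For the converse, start at $U_1=V\in\Lambda$ near $\bar U$. Then $r(U_1)=0$, so (10) gives $f(x_2)=f(\bar x)$ and $G(x_2)\bar U=0$. By $(H_1)$ we get $G(x_2)\Pi=0$, and hence $F(x_2,V,p_1)=f(\bar x)$. Since $x_2$ minimizes $F(\cdot,V,p_1)$ on $X$, condition $(S)$ holds with $p_0=p_1$. ■

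*Proof of Corollary 1.* In such a run, $p_k$ eventually equals some $p>0$. Passing to the limit in $F(x_{k+1},U_k,p)\le F(x,U_k,p)$ gives $f(\bar x)\le F(x,\bar U,p)$ on the ball. Since $\Lambda=\{\bar U\}$, this is $(S)$. ■

## 10. Lemmas with factored multipliers

In sections 10 and 11 we work in the setting of Theorem 2. Thus $\phi_p(g)=pg/(p-g)$ for $g<p$.

**Lemma 6.** *Let $V$ be exact at level $p_0$, and let $0<p<p_0$ and $\eta>0$. For $U\succeq0$ near $V$, the function $F(\cdot,U,p)$ attains its minimum on $X$. Every minimizer $x$ satisfies $\operatorname{dist}(x,X^*)\le\eta$ and $G(x)\preceq\eta I$.*

*Proof.* Suppose $U_j\succeq0$, $U_j\to V$, $x_j\to x$ and $F(x_j,U_j,p)\le f^*$. Then $G(x)\preceq pI\prec p_0I$, and $F(x_j,U_j,p_0)\le f^*$ by (5). Lower semicontinuity gives $F(x,V,p_0)\le f^*$, so $x\in X^*$.

By compactness, the nonempty set $\{x\in X:F(x,U,p)\le f^*\}$ lies in any prescribed neighborhood of $X^*$ once $U$ is near $V$. This gives both bounds. In particular the set lies in the compact set $\{x\in X:G(x)\preceq\frac p2I\}$, on which $F(\cdot,U,p)$ is lower semicontinuous. ■

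The next inequality takes the place of the nonexpansiveness available in the convex theory.

**Lemma 7.** *Let $0<p<p_0$, $a=p_0/p-1$ and $0<\eta<1$. Suppose $G(x)\preceq\eta pI$, and put $Z=(I-G(x)/p)^{-1}$. If $U=RR^\top$ and $V=SS^\top$, then*

$$\frac{F(x,U,p)-F(x,V,p_0)}p\ge(1-\eta)^2\Big(1-\frac p{p_0}\Big)\|ZR-S\|^2-\Big(1+\frac1{\eta a}\Big)\|R-S\|^2.\tag{18}$$

*Proof.* In an eigenbasis of $G(x)$, both sides are sums over the entries of $R$ and $S$. It therefore suffices to treat scalars $R,S$ and one eigenvalue $g$.

Put $w=1-g/p\ge1-\eta$, $D=R-S$ and $E=R/w-S$. Then

$$\frac{\phi_p(g)}p=\frac1w-1,\qquad\frac{\phi_{p_0}(g)}p=1-w+\frac{(1-w)^2}{a+w},\qquad(1-w)S=wE-D.$$

The left side of (18) is therefore

$$wE^2-D^2-\frac{(wE-D)^2}{a+w}=\frac{awE^2+2wED-D^2}{a+w}-D^2.$$

Use $2ED\ge-\eta aE^2-D^2/(\eta a)$. The coefficient of $E^2$ becomes

$$(1-\eta)\frac{aw}{a+w}\ge(1-\eta)^2\frac a{a+1}=(1-\eta)^2\Big(1-\frac p{p_0}\Big).$$

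The coefficient of $-D^2$ becomes $1+\frac{w+\eta a}{\eta a(a+w)}\le1+\frac1{\eta a}$. ■

The gap $\delta_p$ decreases as $p\downarrow0$, so (11) does not carry over directly to smaller parameters. The next lemma shows that the growth constant decays at most linearly in $p$.

**Lemma 8.** *Assume (i) of Theorem 2. There is $\beta\in(0,\frac12]$ such that, for every sufficiently small $p$,*

$$\delta_p(U)\ge\beta p\,d(U,\mathcal M)^2$$

*for all $U\succeq0$ in a neighborhood of $\bar U$ that depends on $p$.*

*Proof.* 1) Let $U=RR^\top$. Let $S$ be a point nearest to $R$ in the closed set $\{S:SS^\top\in\mathcal M\}$. Put $V=SS^\top$, $D=R-S$ and $\ell=\|D\|=d(U,\mathcal M)$.

For $0<t\le1$ put $R_t=S+tD$ and $U_t=R_tR_t^\top$. The point $S$ is also nearest to $R_t$, so $d(U_t,\mathcal M)=t\ell$. Both $V$ and $U_t$ lie within $2d(U,\bar U)$ of $\bar U$.

Fix $p\le\hat p/2$ and $0<\eta\le1/8$. By Lemma 6, for $U$ near $\bar U$ the function $F(\cdot,U_t,\hat p)$ has a minimizer $y$ with $G(y)\preceq\eta pI$. Put

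$$\Psi=\Phi_{\hat p}(G(y))\preceq2\eta pI,\qquad\mathcal Q(T)=f(y)-f^*+\langle\Psi T,T\rangle .$$

By (11), exactness of $V$ and (5),

$$\mathcal Q(R_t)\le-\kappa t^2\ell^2,\qquad\mathcal Q(S)\ge0.\tag{19}$$

2) Apply Lemma 7 to $y,R_t,S$ at level $\hat p$, with $1/2$ in place of $\eta$. The left side of (18) is nonpositive. So with $\hat Z=(I-G(y)/\hat p)^{-1}$, the norm $\|\hat ZR_t-S\|$ is at most a constant times $t\ell$. Since $\Psi R_t=\hat p(\hat ZR_t-R_t)$, we get

$$\|\Psi R_t\|\le K_0t\ell,\tag{20}$$

where $K_0>0$ depends only on $\hat p$ and $p_0$.

Expanding $\mathcal Q(S)=\mathcal Q(R_t-tD)$ and using (19) gives

$$2\langle\Psi R_t,D\rangle\le-\kappa t\ell^2+2\eta pt\ell^2.\tag{21}$$

3) Put $\tilde p=p\hat p/(\hat p-p)\ge p$. A computation on eigenvalues gives $\Phi_p(G(y))=\Psi+\Psi(\tilde pI-\Psi)^{-1}\Psi$. Since $\Psi\prec\tilde pI$, it follows that

$$F(y,U,p)-f^*=\max_{H\in\mathbb R^{m\times m}}\big\{\mathcal Q(R+H)-\tilde p\|H\|^2\big\}.$$

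Expand $\mathcal Q$ at $R_t$, using $R+H=R_t+(1-t)D+H$. By (19)–(21),

$$\mathcal Q(R+H)\le-\kappa t\ell^2+6\eta p\ell^2+2K_0t\ell\|H\|+4\eta p\|H\|^2.$$

As $\tilde p-4\eta p\ge p/2$, maximizing over $H$ gives

$$F(y,U,p)-f^*\le\Big(-\kappa t+\frac{2K_0^2t^2}p+6\eta p\Big)\ell^2.$$

Put $\beta=\kappa^2/(16K_0^2)$. After lowering $\kappa$ we may assume $\beta\le1/2$. Choose $\eta=\beta/8$ and $t=\kappa p/(4K_0^2)$, which is at most 1 for small $p$. The bracket then equals $(-2\beta+6\eta)p\le-\beta p$. ■

## 11. Characterization of linear convergence

*Proof of Theorem 2.* 1) Assume (i). Take $\beta$ from Lemma 8, and put $\eta=\beta/8$ and $q=(1-\beta/2)^{1/2}$. We have $(1-\beta)/(1-\eta)^2<q^2$. So for all small $p$, with $a=p_0/p-1$,

$$1-\beta+\frac1{\eta a}\le q^2(1-\eta)^2\Big(1-\frac p{p_0}\Big).$$

Fix such a $p$. Let $U\succeq0$ be near $\bar U$, and let $R,S,V,\ell$ be as in the proof of Lemma 8. By Lemma 6 the tangent program is solvable, and each solution satisfies $G(x^+)\preceq\eta pI$. By exactness of $V$ and Lemma 8,

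$$F(x^+,U,p)-F(x^+,V,p_0)\le-\delta_p(U)\le-\beta p\ell^2.$$

Lemma 7 now gives $\|ZR-S\|\le q\ell$. Therefore

$$d(U^+,\mathcal M)\le q\ell,\qquad d(U^+,U)\le2\ell .$$

It follows that small sublevel sets of $d(\cdot,\bar U)+\frac2{1-q}d(\cdot,\mathcal M)$ are invariant. A run started in one of them converges to some $U_\infty\in\mathcal M$ near $\bar U$, which is exact at level $p_0$. Lemma 6, applied at $U_\infty$, gives $\operatorname{dist}(x_k,X^*)\to0$. This proves (ii), which clearly implies (iii).

2) Assume linear stability for two values $p<p_0$. Let $V\in\mathcal M$ be near $\bar U$, and let $x$ be any minimizer of $F(\cdot,V,p_0)$ on $X$. By (9) the update leaves $V$ unchanged. So $x_k\equiv x$ is an admissible run, and $x\in X^*$.

The matrix $Z=(I-G(x)/p_0)^{-1}$ then satisfies $0\prec Z\preceq I$ and $ZVZ=V$. Taking traces gives $V\bullet(I-Z^2)=0$, and hence $(I-Z)V=0$. Thus $F(x,V,p_0)=f(x)=f^*$. Every point of $X^*$ has $F\le f^*$ and is therefore a minimizer too. So $V$ is exact at level $p_0$.

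Now choose $\hat p\in(p,p_0)$. For $U=RR^\top$ near $\bar U$, let $x^+$ solve the tangent program at level $p$. By Lemma 6, $G(x^+)\preceq\frac p2I$. For $g\le p/2$,

$$\phi_p(g)-\phi_{\hat p}(g)=\frac{(\hat p-p)g^2}{(p-g)(\hat p-g)}\ge c\Big(\frac g{p-g}\Big)^2,$$

with $c>0$ depending only on $p$ and $\hat p$. Hence, with $Z=(I-G(x^+)/p)^{-1}$,

$$\delta_{\hat p}(U)\ge F(x^+,U,p)-F(x^+,U,\hat p)\ge c\,\|ZR-R\|^2\ge c\,d(U^+,U)^2.$$

By (9) and the triangle inequality, $d(U^+,U)\ge(1-q)\,d(U,\mathcal M)$. This proves (11). ■

*Proof of Corollary 2.* By (i) and (5), the set $\mathcal M$ coincides near $\bar U$ with the zero set of the nonnegative convex function $\delta_{\hat p}$. Its intersection $\mathcal C$ with a small Euclidean ball around $\bar U$ is therefore convex. Let $V$ have maximal rank in $\mathcal C$. Then $\ker V$ lies in the kernel of every element of $\mathcal C$.

Suppose there is a unit vector $\xi\in\ker V\cap\ker G(\bar x)$. Put $U=\bar U+t\xi\xi^\top$ with $t>0$ small. The points of $\mathcal M$ nearest to $U$ lie in $\mathcal C$, so their factors $S$ satisfy $S^\top\xi=0$. Every factor $R$ of $U$ satisfies $\|R^\top\xi\|^2=t$. Hence $d(U,\mathcal M)^2\ge t$.

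By Lemma 6, minimizers $x_t$ of $F(\cdot,U,\hat p)$ tend to $\bar x$ as $t\downarrow0$. Since $F(x_t,\bar U,\hat p)\ge f^*$,

$$\delta_{\hat p}(U)\le-t\,\xi^\top\Phi_{\hat p}(G(x_t))\,\xi=o(t).$$

This contradicts (11). So $V-G(\bar x)\succ0$. ■

## 12. Examples

In all three examples $\phi$ is hyperbolic, $n=2$ and $\bar x=0$.

**Example 1.** Consider the program

$$\text{minimize } x_1^4+x_1^2x_2-x_2\quad\text{subject to }\operatorname{diag}(x_1-1,\ x_2)\preceq0.$$

The origin is a strict local minimizer with $\bar U=\operatorname{diag}(0,1)$, and $(H_1)$ and $(H_3)$ hold. The form in $(H_2)$ vanishes at the critical direction $(1,0)$, so $(H_2)$ fails. Yet

$$F(x,\bar U,1)=x_1^4+x_1^2x_2+\frac{x_2^2}{1-x_2}\ge0\qquad(\|x\|\le1/2).$$

So $(S)$ holds, and Theorem 1 gives R-linear convergence of both $x_k$ and $U_k$.

Take $U=\operatorname{diag}(0,u)$ with $u>1$ near 1. A critical point of $F$ with $x_1=0$ has $x_2=p(1-\sqrt u)<0$, and there $\partial^2F/\partial x_1^2=2x_2<0$. Since $F$ is even in $x_1$, the tangent program has at least two solutions. The same second derivative shows that the classical augmented Lagrangian is not convex on any neighborhood of $\bar x$.

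Now take $U=\operatorname{diag}(t,1)$ with $t\downarrow0$, and fix a small $p$. The solutions of the tangent program tend to 0 and satisfy

$$4x_1^3+2x_1x_2+\frac{tp^2}{(1+p-x_1)^2}=0,\qquad(1-x_2/p)^{-2}=1-x_1^2.$$

Hence $x_2\sim-px_1^2/2$ and $(4-p)x_1^3\sim-tp^2/(1+p)^2$. Since $U^+_{22}=1-x_1^2$, there is $c_p>0$ with

$$\|U^+-\bar U\|\ge c_p\|U-\bar U\|^{2/3}.$$

Thus the one-step contraction in norm of [1] fails under $(S)$, and $r$ cannot be replaced by $e$ in statement 2 of Theorem 1.

**Example 2.** Minimize $x_1^4+x_1x_2-x_2$ subject to $x_2\le0$. The origin is a strict local minimizer with $\bar U=1$, and $(H_1)$ and $(H_3)$ hold. The Hessian

$$F_{xx}(0,1,p)=\begin{bmatrix}0&1\\1&2/p\end{bmatrix}$$

is indefinite for every $p$, so $(S)$ fails. By Corollary 1, no run with $\inf p_k>0$ converges to $(\bar x,\bar U)$. Thus $(H_2)$ cannot simply be deleted from Noll's theorem.

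**Example 3.** On the unit disc, minimize $\|x\|^4-x_1x_2$ subject to $g(x)=x_1x_2\le0$. The only solution is 0. Here $g'(0)=0$ and $\Lambda=[0,\infty)$, and no multiplier satisfies the second-order sufficient condition. We have

$$F(x,u,p)=\|x\|^4+(u-1)g+\frac{ug^2}{p-g}.$$

For $u\ne1$ the origin is not a local minimizer of $F$, so $(S)$ fails. The multiplier $u=1$, however, is exact at every level.

For $0\le u\le2$, choose $x$ with $|x_1|=|x_2|$ and $g=(1-u)/16$. Then $F(x,u,1)\le8g^2+(u-1)g$, which gives

$$\delta_1(u)\ge\frac{(u-1)^2}{32}\ge\frac{d(u,1)^2}{32}.$$

Theorem 2 applies with $\mathcal M=\{1\}$. For every small fixed $p$, multipliers started near 1 converge linearly to this single point of the unbounded set $\Lambda$.
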